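# Optimal Linear Coding across Routing Paths for Stabilization with a Stateless Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A software defined network can carry a control signal over several paths with random delays, and the actuator uses what has arrived by a predefined application time. We determine the best use of these paths when packets carry real numbers, arrival patterns are i.i.d., and the actuator is stateless and linear in the received data. Its gains may depend on time and on the current arrival pattern. For every linear plant and every application time, one explicit interpolation code approaches the optimal quadratic cost and the optimal mean square rate. The network matters only through the distribution of $N$, the number of independent values that arrive on time. When the application time is shorter than the sampling period, we obtain the optimal rate in closed form, and hence a necessary and sufficient stabilization condition. In that regime, $m$ independent identical paths carrying one number each support plants with entropy of order $m^2$, against order $m$ for replication. For longer application times and an invertible sampled input matrix, we determine the rate within a factor $1.45$ and derive sampling period bounds under exponential delays.

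## I. Introduction

In a networked control system, a command is useful only if it reaches the actuator in time. A software defined network (SDN) improves the odds by letting an application use several routes at once. Tan, Wong and Zhang [1] proposed to replicate the command on all routes and to apply the first copy at a predefined application time. They obtained Riccati-type stabilization conditions, together with sampling period bounds for scalar and decoupled plants. They left open the general vector plant and the design of other event-driven strategies.

Much is known once the use of the channel is fixed. For one erasure channel, the classical closed-form thresholds cover input matrices that have rank one or are invertible [2], [3]. Input delay leads to delay-dependent Riccati equations [4], [5]. For parallel fading channels with allocatable capacities, the total capacity must exceed the entropy of the plant [6].

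The closest work on coding is by Chen, Wang and Qiu [7]. They found a majorization condition for continuous-time stabilization with a constant encoder and decoder. Jin, Li, Hara and Chen [8] recently obtained majorization conditions for linear time-invariant coding over parallel Gaussian channels. In [6]–[8] the decoder does not react to which subchannels have failed, and the entropy is limited by the sum of the subchannel capacities. A different line of work gives the receiver memory, so that it can run a state estimator [9], [10].

The actuator of [1] lies between these two classes: it sees which packets have arrived, but it keeps no state from one command to the next. In this paper we optimize over all linear actuators of this kind, jointly with all control policies, for i.i.d. arrival patterns and real-valued packets. The results are as follows.

- For every plant and application time, a *graded code* is optimal in the limit of a scaling parameter. The network is then equivalent to a channel that delivers the first $N$ coordinates of its input (Theorem 1).
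- If the application time is shorter than the sampling period, the optimal rate has a closed form for every plant (Theorem 2). Independent identical paths then combine quadratically rather than additively (Corollary 1).
- If the sampled input matrix is invertible, an explicit formula gives the rate within a factor $1.45$ for every application time (Theorem 3). A suitable hold makes this matrix invertible for any controllable plant. With that hold we obtain sampling period bounds under exponential delays (Theorem 4).

The graded code is an analog counterpart of priority encoding transmission [11]. Scaling by powers of a small parameter is used in [7], there to decouple the plant. Our proofs also borrow the predictor argument of [4], a perturbation argument from nonlinear Perron–Frobenius theory [12], and the Wronskian count behind subspace designs [13].

*Notation:* $A'$ is the transpose and $A^*$ the conjugate transpose. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. Inequalities between Hermitian matrices refer to the semidefinite order. For a random matrix $Z$, put $\bar Z=\mathbf EZ$ and $\tilde Z=Z-\bar Z$. The eigenvalues of $A$ are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$.

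## II. Problem Formulation

Consider the plant

$$\dot x(t)=A_cx(t)+B_cu(t),\qquad x(t)\in\mathbb R^n,\tag{1}$$

with sampling period $h>0$ and application time $\tau>0$. The data sent at time $kh$ produce a vector $u_k\in\mathbb R^q$. On $[kh+\tau,(k+1)h+\tau)$ the actuator applies $u(t)=\Theta(t-kh-\tau)u_k$, where $\Theta$ is a fixed hold function. No input acts before time $\tau$. With $x_k=x(kh+\tau)$,

$$x_{k+1}=Ax_k+Bu_k,\qquad A=e^{A_ch},\quad B=\int_0^he^{A_c(h-s)}B_c\Theta(s)\,ds.\tag{2}$$

The zero-order hold is $\Theta=I$. If $(A_c,B_c)$ is controllable, the *Gramian hold* $\Theta(s)=B_c'e^{A_c'(h-s)}$ makes $B$ the controllability Gramian, which is invertible.

At time $kh$ the decision-maker sends a vector $v_k\in\mathbb R^m$. By time $kh+\tau$ the actuator has received $H_kv_k$ and knows the random matrix $H_k$. For $m$ paths that carry one number each and have delays $d_k^i$,

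$$H_k=\mathrm{diag}\big(1\{d_k^1\le\tau\},\dots,1\{d_k^m\le\tau\}\big).$$

Longer packets and correlated paths are covered as well. Throughout the paper we assume:

*H1) $A$ is invertible and $B$ has full column rank $q$.*

*H2) The $H_k$ are i.i.d., take finitely many values, and vanish with positive probability.*

Assumption H1) holds in (2) once redundant inputs are removed. Write $N_k=\operatorname{rank}H_k$, and let $H,N$ denote generic copies. Define

$$p_j=\Pr(N<j),\qquad 0<p_1\le p_2\le\dots\le1.\tag{3}$$

The design has two parts.

- An *event-driven strategy* is a sequence of matrix-valued functions $R_k$, fixed in advance, with
$$u_k=R_k(H_k)H_kv_k.\tag{4}$$
This is what we mean by a linear stateless actuator. Late packets are discarded.
- A *control policy* chooses $v_k$ as an arbitrary function of $x_0$ and $H_0,\dots,H_{k-D}$, where $d=\lfloor\tau/h\rfloor$ and $D=d+1$.

Thus the policy knows the arrival patterns settled strictly before time $kh$, and these determine all state samples taken so far. We call $d$ the *lag*. The scheme of [1] is the case of $\tau=dh$, zero-order hold, and the whole control vector replicated on every path.

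**Definition 1.** System (2) is *stabilizable* if some strategy and policy give $\mathbf E|x_k|^2\to0$ for every $x_0$. The *rate* of a strategy and policy is $\sup_{x_0}\limsup_k(\mathbf E|x_k|^2)^{1/k}$. The infimum of all rates is denoted by $\rho_d$.

*Problem I:* Find the best strategy, the rate $\rho_d$, and necessary and sufficient stabilization conditions.

*Problem II:* Find sampling period bounds for vector plants.

## III. Main Results

### A. Event-driven Strategy

We first describe the code for paths that carry one number each. Regard $w\in\mathbb R^q$ as the polynomial $w_1+w_2t+\dots+w_qt^{q-1}$, and let path $i$ carry its value at $t=\varepsilon i$. The actuator takes the polynomial of least degree through the values it has received. If $N$ values arrive and $\varepsilon$ is small, it recovers the first $\min(N,q)$ coefficients almost exactly, whichever paths delivered them. For $q=1$ this is replication.

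For a general network, put $\nu=\min(N,q)$. Choose $T\in\mathbb R^{m\times q}$ so that the first $\nu$ columns of $HT$ are independent for every value of $H$. This is possible because each of the finitely many values excludes only a proper algebraic set. Let $U(H)$ have $q$ rows, of which the first $\nu$ form a left inverse of those columns and the others vanish. Define

$$S_\varepsilon=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon^{q-1}),\qquad R^\varepsilon(H)=S_\varepsilon^{-1}U(H),\qquad \Lambda(N)=\mathrm{diag}\big(1\{j\le N\}\big)_{j=1}^q.$$

The matrix $U(H)HT$ differs from $\Lambda(N)$ only in entries $(i,j)$ with $i\le\nu<j$. Conjugation by $S_\varepsilon$ multiplies these entries by $\varepsilon^{j-i}$. Hence

$$R^\varepsilon(H)\,H\,TS_\varepsilon=\Lambda(N)+O(\varepsilon).\tag{5}$$

A *graded strategy* is one of the form $R_k=W_kR^\varepsilon$ with deterministic $q\times q$ matrices $W_k$. With $v_k=TS_\varepsilon w_k$, it approximates the *layered channel*

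$$u_k=W_k\Lambda(N_k)w_k.\tag{6}$$

To compare it with other strategies, we use a standard fact on weak majorization.

**Lemma 1** ([14, 5.A.9 and 4.C.1]). *Let $a,c\in\mathbb R^s$ have nonincreasing entries, with $\sum_{j\le l}a_j\le\sum_{j\le l}c_j$ for all $l\le s$. Then $a$ is entrywise at most some convex combination of permutations of $c$.*

For a random matrix $Z$, define its symmetric *error matrix* $M(Z)$ by

$$y'M(Z)y=\min_v\mathbf E|y+Zv|^2.\tag{7}$$

**Lemma 2.** *Let $Z=R(H)H$ have $s$ rows. The eigenvalues $\sigma_1\le\dots\le\sigma_s$ of $M(Z)$ lie in $[p_1,1]$, and for $l\le s$,*

$$\sum_{j\le l}\sigma_j\ge\sum_{j\le l}p_j,\qquad \prod_{j\le l}\sigma_j\ge\prod_{j\le l}p_j.\tag{8}$$

*Proof:* Let $\Pi$ be the orthogonal projection onto the range of $Z$. Then $I-\mathbf E\Pi\le M(Z)\le I$ and $\operatorname{rank}\Pi\le N$. Let $Q$ be the orthogonal projection onto the span of the first $l$ eigenvectors. Since $\operatorname{tr}(Q\Pi)\le\min(l,N)$,

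$$\sum_{j\le l}\sigma_j=\operatorname{tr}(QM(Z))\ge l-\mathbf E\min(l,N)=\sum_{j\le l}p_j.$$

Apply Lemma 1 to $-\sigma$ and $-p$. It gives convex weights $b_\pi$ on the permutations such that $\sigma_j\ge\sum_\pi b_\pi p_{\pi(j)}$ for all $j$. By concavity of the logarithm,

$$\sum_{j\le l}\ln\sigma_j\ge\sum_\pi b_\pi\sum_{j\le l}\ln p_{\pi(j)}\ge\sum_{j\le l}\ln p_j.\qquad\blacksquare$$

The next lemma shows how error matrices determine the cost under any lag. Recursion (9) is a version of the Riccati equation of [4].

**Lemma 3.** *Let $H_0,\dots,H_{K-1}$ be independent and finitely valued. Let each $Z_k$ be a matrix function of $H_k$ that vanishes with positive probability. Put $P_k=I$ for $k\ge K$, and for $k<K$ define*

$$y'P_ky=\min_v\Big\{(y+\bar Z_kv)'P_{k+1}(y+\bar Z_kv)+\mathbf E\big[(\tilde Z_kv)'P_{k+D}\tilde Z_kv\big]\Big\}.\tag{9}$$

*For every vector $\xi$, the minimum of $\mathbf E|\xi+\sum_{k<K}Z_kv_k|^2$ over policies with lag $d$ is $\xi'P_0\xi$. It is attained by a policy linear in $\xi$. Moreover $P_k>0$, and $X_k=P_k^{-1}$ satisfies*

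$$X_k=X_{k+1}+X_{k+D}^{1/2}(M_k^{-1}-I)X_{k+D}^{1/2},\qquad M_k=M(P_{k+D}^{1/2}Z_k).\tag{10}$$

*The difference $X_k-X_{k+1}$ is positive semidefinite, and its range lies in that of $\bar Z_k$.*

*Proof:* Put $e_j=\tilde Z_jv_j$, with all terms outside $0\le j<K$ set to zero. The vector

$$z_k=\xi+\sum_{j<k}\bar Z_jv_j+\sum_{j\le k-D}e_j$$

is known when $v_k$ is chosen. It satisfies $z_{k+1}=(z_k+\bar Z_kv_k)+e_{k-d}$. Given $H_0,\dots,H_{k-D}$, the first summand is fixed and the second has mean zero. Also $z_{K+d}=\xi+\sum_kZ_kv_k$. Telescoping $\mathbf E[z_k'P_kz_k]$ therefore gives

$$\mathbf E|z_{K+d}|^2-\xi'P_0\xi=\sum_{k<K}\mathbf E\Big[(z_k+\bar Z_kv_k)'P_{k+1}(z_k+\bar Z_kv_k)+e_k'P_{k+D}e_k-z_k'P_kz_k\Big].$$

Since $H_k$ is independent of $(z_k,v_k)$, each term is nonnegative by (9). It vanishes when $v_k$ is a minimizer in (9) for $y=z_k$, and this minimizer can be chosen linear in $z_k$.

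We prove the remaining claims by backward induction. Let $\Omega=\mathbf E[\tilde Z_k'P_{k+D}\tilde Z_k]$. If $\Omega v=0$, then $Z_kv$ is almost surely constant, and hence zero. We may thus discard $\ker\Omega$ and assume $\Omega>0$. The matrix inversion lemma, applied to (9) and (7), yields

$$X_k=X_{k+1}+\bar Z_k\Omega^{-1}\bar Z_k',\qquad M_k^{-1}=I+P_{k+D}^{1/2}\bar Z_k\Omega^{-1}\bar Z_k'P_{k+D}^{1/2}.\tag{11}$$

The claims follow. $\blacksquare$

### B. Stabilization Conditions

Let $x_0$ be square integrable and independent of the network. By stacking the weighted states and inputs, any finite-horizon linear quadratic cost with semidefinite weights can be written as

$$J=\mathbf E\Big|\Phi x_0+\sum_{k<K}\Phi_ku_k\Big|^2\tag{12}$$

with deterministic matrices $\Phi,\Phi_k$. Let $J^\star$ be its infimum over all strategies (4) and all policies.

**Theorem 1.** *Under H1)–H2), the following hold for every lag $d\ge0$.*

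1. *For every cost (12), $J^\star$ equals the infimum for the layered channel (6), and it is approached by graded strategies.*
2. *Let two networks have ranks $N^{(1)}$ and $N^{(2)}$ and the same lag. The first has $J^\star$ no larger than the second, for all $q$ and all costs (12), if and only if*
$$\mathbf E\min(N^{(1)},l)\ge\mathbf E\min(N^{(2)},l)\quad\text{for all }l\ge1.\tag{13}$$
3. *The rate $\rho_d$ depends on the network only through $p_1,\dots,p_q$, and it is approached by periodic graded strategies. System (2) is stabilizable if and only if $\rho_d<1$.*

*Proof:* See Appendix A. $\blacksquare$

**Remark 1.** If every packet carries $q$ numbers, then $\Lambda(N)$ is $0$ or $I$. In that case Theorem 1 shows that the replication strategy of [1] is optimal within (4). For shorter packets replication can be strictly suboptimal, as Section IV shows.

**Remark 2.** Suppose the switches of an acyclic network forward linear combinations at fixed times, with one number per link. Then $N$ is at most the size of a minimum cut among the on-time links. Generic coefficients give equality for all arrival patterns at once, as in [15]. Indeed, routing along disjoint paths shows that a minor of that size is a nonzero polynomial in the coefficients. Our results then apply with $N$ equal to the on-time maximum flow.

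We now compute the rate. A *quotient* of the plant is a real $l\times n$ matrix $C$ of rank $l\ge1$ such that $CA=A_CC$ for some $A_C$. Put $s(C)=\operatorname{rank}CB$.

**Theorem 2.** *Under H1)–H2), if $d=0$, then*

$$\rho_0=\max_C\Big(|\det A_C|^2\prod_{j=1}^{s(C)}p_j\Big)^{1/l},\tag{14}$$

*where the maximum is over all quotients. Hence system (2) is stabilizable if and only if $|\det A_C|^2p_1\cdots p_{s(C)}<1$ for every quotient $C$.*

*For every sufficiently large prime $L$, graded strategies with linear state feedback, both of period $L$, achieve a rate below any number exceeding $p_1^{-q^2/L}\rho_0$. If $A$ is cyclic, time-invariant ones approach $\rho_0$.*

*Proof:* See Appendix B. $\blacksquare$

The expression in (14) takes only finitely many values. If the eigenvalues are real and distinct, as assumed in [1], we may take $A$ diagonal. A quotient then corresponds to a set of modes, and $s(C)$ is the rank of the corresponding rows of $B$. For a controllable single-input plant, (14) gives the threshold of [2].

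For a positive lag we have the following explicit bounds.

**Theorem 3.** *Under H1)–H2), suppose that $B$ is invertible. For any $d\ge0$, define*

$$\hat\rho_d=\max_{1\le l\le n}\Big(\prod_{i=1}^l|\lambda_i|^2\,p_{\lceil i/D\rceil}^{1/D}\Big)^{1/l}.\tag{15}$$

*Then $D^{-1/D}\hat\rho_d\le\rho_d\le\hat\rho_d$, where $D^{1/D}<1.45$. In particular, for $d=0$, system (2) is stabilizable if and only if*

$$\prod_{j=1}^l|\lambda_j|^2\Pr(N<j)<1,\qquad l=1,\dots,n.\tag{16}$$

*Proof:* See Appendix C. $\blacksquare$

Let $\mathcal H(A)=\sum_{|\lambda_i|>1}\ln|\lambda_i|$ denote the entropy of the plant.

**Corollary 1.** *Let $d=0$. Consider $m$ independent paths, each carrying one number and each late with probability $p\in(0,1)$. The supremum of $2\mathcal H(A)$ over stabilizable plants of all dimensions is*

$$-\sum_{j=1}^m\ln\Pr(N<j)\ \ge\ \tfrac23(1-p)^3m^2.\tag{17}$$

*If one number is replicated on all paths and its first copy is applied, or if $R_k$ does not depend on $H_k$, then stabilization requires $2\mathcal H(A)<m\ln(1/p)$.*

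*Proof:* See Appendix D. $\blacksquare$

**Remark 3.** As in [1], packets carry exact real numbers. A stabilizable plant needs only a fixed $\varepsilon>0$, but the decoder becomes ill-conditioned as $\varepsilon\to0$. Corollary 1 concerns this analog model and makes no claim about bit rates.

### C. Sampling Period Bound

We now take the exponential delays of [1] and assume:

*H3) $(A_c,B_c)$ is controllable and the Gramian hold is used.*

*H4) There are $m$ paths carrying one number each. Their delays are independent and exponential, with rates $0<r_1\le\dots\le r_m$.*

Let $\alpha_1\ge\dots\ge\alpha_n$ be the real parts of the eigenvalues of $A_c$. Put $\theta_j=r_1+\dots+r_{m-j+1}$ for $j\le m$, and $\theta_j=0$ for $j>m$. Define

$$\Delta_d=\max_{1\le l\le n}\frac1l\sum_{i=1}^l\big(2\alpha_i-\theta_{\lceil i/D\rceil}\big).\tag{18}$$

For a given lag $d$, call $h$ *allowable* if system (2) is stabilizable for some $\tau$ with $\lfloor\tau/h\rfloor=d$.

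**Theorem 4.** *Under H3)–H4), the following hold for every $d\ge0$.*

1. *If $\Delta_d<0$, every $h>\dfrac{m\ln2}{D|\Delta_d|}$ is allowable. If also $D\ge n$, every $h>0$ is allowable.*
2. *If $\Delta_d>0$, no $h\ge\dfrac{\ln D}{D\Delta_d}$ is allowable.*

*Proof:* For $j\le m$, the event $N<j$ means that some $m-j+1$ paths are all late. Hence, for all $j$,

$$e^{-\theta_j\tau}\le p_j\le2^me^{-\theta_j\tau},$$

and $p_1=e^{-\theta_1\tau}$. Also $|\lambda_i|=e^{\alpha_ih}$.

As $\tau\uparrow Dh$, Theorem 3 gives $\limsup\ln\rho_d\le h\Delta_d+(m\ln2)/D$. If $D\ge n$, only $p_1$ occurs in (15), so the last term can be dropped. This proves statement 1.

For every $\tau<Dh$ with lag $d$, Theorem 3 gives $\ln\rho_d\ge h\Delta_d-(\ln D)/D$. This proves statement 2. $\blacksquare$

For a scalar plant, $\Delta_d=2A_c-\sum_ir_i$, which is the critical quantity in [1]. For a vector plant with $n>D$, the way the total service rate is divided among the paths also enters (18).

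## IV. Numerical Example

Take two paths with $r_1=r_2=1$, and let $h=1$ and $\tau=\ln2$. Then $d=0$, each path is late with probability $1/2$, and $(p_1,p_2)=(1/4,3/4)$. Let

$$A=\mathrm{diag}(1.8,\,1.18),\qquad B=I.$$

Since $|\det A|^2\approx4.511>4$, Corollary 1 rules out replication and all decoders that ignore the arrival pattern, even time-varying ones. However, Theorem 2 gives $\rho_0=(3|\det A|^2/16)^{1/2}\approx0.920$.

A well-conditioned code already stabilizes this plant. Put $w=-Ax_k$ and send $w_1\pm w_2/3$ on the two paths. Let the actuator apply the vector of least norm that is consistent with the values received. Averaging over the four arrival patterns gives

$$\mathbf E\big[|x_{k+1}|^2\mid x_k\big]=0.3\,w_1^2+0.7\,w_2^2\le0.975\,|x_k|^2.$$

Table I shows how the gain from coding grows with the number of paths.

**Table I.** Supremum of $e^{2\mathcal H(A)}$ over stabilizable plants, for $p=1/2$ and $d=0$

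| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Replication | 2 | 4 | 8 | 16 | 32 | 64 |
| Graded code | 2 | 5.33 | 18.3 | 79.4 | 434 | 2959 |

## V. Conclusion

For linear stateless actuators, real-valued packets and i.i.d. arrivals, a multipath network is equivalent to a layered channel with the same rank distribution. This equivalence holds for every lag. It gives the exact rate for every plant at lag zero, and the rate within a factor $1.45$ at every lag when $B$ is invertible.

We have not obtained a closed form for $\rho_d$ when $d\ge1$. Arrivals that are correlated in time and packets of finite precision also remain open.

## Appendix A: Proof of Theorem 1

*Statement 1, achievability.* Fix matrices $W_k$ and the optimal policy $w_k$ for the layered channel given by Lemma 3. This policy is linear in $x_0$, with coefficients depending on $N_0,\dots,N_{k-D}$. It can therefore be computed on the actual network too. Send $v_k=TS_\varepsilon w_k$ and use $R_k=W_kR^\varepsilon$. By (5), the cost converges to the layered cost as $\varepsilon\to0$.

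*Statement 1, converse.* Fix any strategy and put $Z_k=\Phi_kR_k(H_k)H_k$. By Lemma 3, its best cost is $\operatorname{tr}(\Sigma P_0)$, where $\Sigma=\mathbf E[\Phi x_0x_0'\Phi']$. We replace the $Z_k$ one at a time by layered matrices without increasing this cost.

Fix $k$ and all $Z_j$ with $j\ne k$. This fixes $P_j$ for $j>k$. Put $P=P_{k+D}$ and $G=X_{k+1}-X_{k+D}\ge0$. By (10),

$$P_k=\big(G+(P^{1/2}M_kP^{1/2})^{-1}\big)^{-1},$$

or equivalently,

$$y'P_ky=\min_z\big\{(y-Gz)'P^{1/2}M_kP^{1/2}(y-Gz)+z'Gz\big\}.$$

Thus $P_k$ is a concave nondecreasing function of $M_k$. By (9), each $P_j$ with $j<k$ is a jointly concave nondecreasing function of $(P_{j+1},P_{j+D})$. Consequently $\operatorname{tr}(\Sigma P_0)=f(M_k)$, where $f$ is concave and nondecreasing on positive definite matrices.

Let $\mathcal V$ be the range of $P^{1/2}\Phi_k$, and let $s\le q$ be its dimension. The matrix $M_k$ is the identity on $\mathcal V^\perp$. Its restriction to $\mathcal V$ is an error matrix covered by Lemma 2. Let $o_1,\dots,o_s$ be orthonormal eigenvectors of this restriction. By (8) and Lemma 1,

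$$M_k\ge\sum_\pi b_\pi M^\pi$$

for some convex weights $b_\pi$. Here $M^\pi$ has eigenvalue $p_{\pi(i)}$ on $o_i$ and is the identity on $\mathcal V^\perp$. Monotonicity and concavity give $f(M^\pi)\le f(M_k)$ for at least one $\pi$.

Choose $W_k$ so that column $\pi(i)$ of $P^{1/2}\Phi_kW_k$ is $o_i$ for $i\le s$, and the remaining columns vanish. Put $y_i=o_i'y$, and let $y^\perp$ be the component of $y$ in $\mathcal V^\perp$. Then

$$\mathbf E\big|y+P^{1/2}\Phi_kW_k\Lambda(N)w\big|^2=|y^\perp|^2+\sum_{i\le s}\Big[p_{\pi(i)}y_i^2+(1-p_{\pi(i)})(y_i+w_{\pi(i)})^2\Big].$$

Minimizing over $w$ shows that the error matrix is $M^\pi$. So replacing $Z_k$ by $\Phi_kW_k\Lambda(N_k)$ does not increase the cost. After $K$ replacements the channel is layered at every step.

*Statement 2.* Condition (13) says that $\sum_{j\le l}p_j^{(1)}\le\sum_{j\le l}p_j^{(2)}$ for all $l$. Every error matrix of the second network therefore satisfies the sum inequalities in (8) with $p^{(1)}$. The replacement argument uses only these inequalities. It thus turns any strategy for the second network into a layered channel with rank $N^{(1)}$ and no larger cost. Statement 1 completes this direction.

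Conversely, take $q=l$, $J=\mathbf E|x_0+u_0|^2$ and $\mathbf Ex_0x_0'=I$. Lemma 2 and statement 1 give $J^\star=\sum_{j\le l}p_j=l-\mathbf E\min(N,l)$. Hence (13) is necessary.

*Statement 3.* Let $V_K$ be the infimum, over strategies and policies, of the sum of $\mathbf E|x_K|^2$ over the $n$ standard basis vectors $x_0$. Up to the factor $n$, this is an optimal cost (12) with $\Phi=A^K$ and $\Phi_k=A^{K-1-k}B$. By statement 1, it depends on the network only through $p_1,\dots,p_q$. From the definitions, $\rho_d\ge\limsup V_K^{1/K}$, and stabilizability implies $V_K\to0$.

For $\delta>0$, statement 1 gives a graded strategy and a policy linear in $x_0$ for which this sum is at most $V_K+\delta$. Then $\mathbf E|x_K|^2\le(V_K+\delta)|x_0|^2$ for all $x_0$. Append $d$ steps with zero input. At step $K+d$ the decision-maker knows $x_{K+d}=A^dx_K$, so the scheme can be repeated. The resulting periodic scheme has rate at most

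$$\big(\|A^d\|^2(V_K+\delta)\big)^{1/(K+d)}.$$

It follows that

$$\rho_d=\lim_{K\to\infty}V_K^{1/K},\tag{19}$$

that periodic graded strategies approach $\rho_d$, and that $V_K\to0$ implies $\rho_d<1$. Finally, $\rho_d<1$ implies stabilizability by definition. $\blacksquare$

## Appendix B: Proof of Theorem 2

Denote the right side of (14) by $\rho$.

*Lower bound.* Fix a strategy and apply Lemma 3 with $Z_k=A^{K-1-k}BR_k(H_k)H_k$. Put $V=\operatorname{tr}((A^K)'P_0A^K)$, so that $V_K$ is the infimum of $V$ over strategies. Since $\|P_0^{1/2}A^K\|^2\le V$, we have $A^K(A^K)'\le VX_0$.

Let $C$ be any real or complex $l\times n$ matrix of rank $l$ with $CA=A_CC$. Multiply the last inequality by $C$ and $C^*$ and take determinants. As $X_K=I$, this gives

$$|\det A_C|^{2K}\le V^l\,\frac{\det(CX_0C^*)}{\det(CX_KC^*)}.\tag{20}$$

Inequality (20) holds for every lag.

Now let $d=0$, let $C$ be a quotient, and put $s=s(C)$. The matrix $Q=(CX_{k+1}C')^{-1/2}CX_{k+1}^{1/2}$ has orthonormal rows. By (10),

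$$\frac{\det(CX_kC')}{\det(CX_{k+1}C')}=\det(QM_k^{-1}Q').\tag{21}$$

By the last assertion of Lemma 3, the rank of $QM_k^{-1}Q'-I$ is at most $\operatorname{rank}(CA^{K-1-k}B)=s$. So at most $s$ eigenvalues of $QM_k^{-1}Q'$ exceed one. By interlacing, its $j$-th largest eigenvalue is at most that of $M_k^{-1}$. Lemma 2 therefore bounds (21) by $(p_1\cdots p_s)^{-1}$. Substituting in (20) gives

$$V^l\ge\big(|\det A_C|^2p_1\cdots p_s\big)^K.$$

By (19), $\rho_0\ge\rho$.

*Upper bound, step 1: a periodic Riccati map.* Let $L>q^2$ be a prime larger than the order of every root of unity among the ratios $\lambda_i/\lambda_j$. The map $z\mapsto z^L$ is injective on the spectrum of $A$ and has nonzero derivative there. Hence $A$ is a polynomial in $A^L$, and the two matrices have the same invariant subspaces.

Let $\gamma(t)=(1,t,\dots,t^{q-1})'$. Using its derivatives, define the nested subspaces

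$$\mathcal V_j(t)=\operatorname{span}\{B\gamma(t),B\gamma^{(1)}(t),\dots,B\gamma^{(j-1)}(t)\},\qquad 1\le j\le q,$$

and put $\mathcal V_0(t)=\{0\}$. For $P\ge0$ define $\mathcal R_t(P)$ by

$$x'\mathcal R_t(P)x=\mathbf E\min_{g\in\mathcal V_{\min(N,q)}(t)}(Ax+g)'P(Ax+g).\tag{22}$$

Then $p_1A'PA\le\mathcal R_t(P)\le A'PA$, and $\mathcal R_t$ is continuous on positive definite matrices.

Put $\mathcal R=\mathcal R_1\circ\dots\circ\mathcal R_L$. By dynamic programming, $x'\mathcal R(P)x$ is the least value of $\mathbf E[x_L'Px_L]$ from $x_0=x$ when each $g$ may depend on the current and past ranks. It is thus an infimum of linear functions of $P$, and so it is upper semicontinuous on $P\ge0$.

*Step 2: a limiting eigenvalue.* For $\delta>0$, consider the map

$$P\mapsto\frac{\mathcal R(P)+\delta I}{\operatorname{tr}(\mathcal R(P)+\delta I)}.$$

It sends the compact convex set $\{P:\operatorname{tr}P=1,\ P\ge\delta I/(\|A\|^{2L}+n\delta)\}$ continuously into itself. Brouwer's theorem gives $P_\delta>0$ of trace one with

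$$\mathcal R(P_\delta)+\delta I=\mu_\delta P_\delta,\qquad p_1^L\|A^{-1}\|^{-2L}\le\mu_\delta\le\|A\|^{2L}+n\delta.\tag{23}$$

Along some sequence $\delta\to0$, we have $P_\delta\to P\ne0$ and $\mu_\delta\to\mu>0$. Upper semicontinuity yields

$$\mu P\le\mathcal R(P)\le(A^L)'PA^L.\tag{24}$$

Thus $A^Lx\in\ker P$ implies $x\in\ker P$. Since $A$ is invertible, $\ker P$ is invariant under $A^L$, and hence under $A$. Write $P=C'C$ with $C$ of full row rank $l$. Then $C$ is a quotient. Put $s=s(C)\le l$.

*Step 3: determinants.* For an $l\times l$ matrix $Y>0$, we have $\mathcal R_t(C'YC)=C'\mathcal R_t^C(Y)C$, where $\mathcal R_t^C$ is the map (22) for the pair $(A_C,CB)$. For every $t$, the matrix $\mathcal R_t^C(Y)$ is positive definite and

$$\det\mathcal R_t^C(Y)\le|\det A_C|^2\det Y.$$

Call $t$ *regular* if $CB\gamma(t),\dots,CB\gamma^{(s-1)}(t)$ are independent. For such $t$, the space $C\mathcal V_j(t)$ has dimension $\min(j,s)$. Take a $Y$-orthonormal basis adapted to these nested spaces. The minimization in (22) then deletes coordinate $j\le s$ exactly when $N\ge j$, and it leaves the other coordinates unchanged. Hence, for regular $t$,

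$$\det\mathcal R_t^C(Y)=|\det A_C|^2\,p_1\cdots p_s\,\det Y.$$

If $s=0$, every $t$ is regular. Otherwise, $s$ independent rows of $CB$, multiplied by $\gamma(t)$, give $s$ linearly independent polynomials of degree less than $q$. Their Wronskian is a nonzero polynomial of degree less than $q^2$, and it vanishes at every irregular $t$. So at least $L-q^2$ of the values $t=1,\dots,L$ are regular.

By (24), $\mu I\le\mathcal R_1^C\circ\dots\circ\mathcal R_L^C(I)$. Taking determinants,

$$\mu^l\le|\det A_C|^{2L}(p_1\cdots p_s)^{L-q^2}\le\rho^{Ll}p_1^{-q^2l}.$$

Therefore $\mu^{1/L}\le p_1^{-q^2/L}\rho$.

If $A$ is cyclic, it has finitely many invariant subspaces. Regularity depends on $C$ only through $\ker C$, so some single $t$ is regular for all quotients. Steps 2 and 3 with $\mathcal R=\mathcal R_t$ and $L=1$ then give $\mu\le\rho$.

*Step 4: realization.* Fix $\delta$. Put $P^{(L)}=P_\delta$ and $P^{(t-1)}=\mathcal R_t(P^{(t)})$. Let the columns of $W^{(t)}$ be obtained from $\gamma(t),\dots,\gamma^{(q-1)}(t)$ by Gram–Schmidt orthonormalization in the inner product $B'P^{(t)}B$. In the $t$-th step of each period, use the layered channel with the matrix $W^{(t)}$ and the feedback

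$$w=-(W^{(t)})'B'P^{(t)}Ax.$$

This is admissible because the current state is known when $d=0$.

For every value of $N$, the vector $-BW^{(t)}\Lambda(N)w$ is the $P^{(t)}$-orthogonal projection of $Ax$ onto $\mathcal V_{\min(N,q)}(t)$. Thus a single $w$ attains all the minima in (22). By (23),

$$\mathbf E[x_L'P_\delta x_L]\le\mu_\delta\,x_0'P_\delta x_0.$$

By (5), the corresponding graded strategy satisfies this inequality with $\mu_\delta+O(\varepsilon)$ in place of $\mu_\delta$. Its rate is therefore at most $(\mu_\delta+O(\varepsilon))^{1/L}$.

Let $\varepsilon\to0$, and then let $\delta\to0$ along the chosen sequence. This gives the bound $p_1^{-q^2/L}\rho$ for period $L$, and the bound $\rho$ for period one in the cyclic case. Letting $L\to\infty$ gives $\rho_0\le\rho$. The stabilization condition follows from Theorem 1. $\blacksquare$

## Appendix C: Proof of Theorem 3

*Lower bound.* Fix $l$. The complex Schur form provides a matrix $C$ of full row rank $l$ with $CA=A_CC$, where $A_C$ has eigenvalues $\lambda_1,\dots,\lambda_l$. Use the notation of (20), with $K$ a multiple of $D$.

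For $k\in\{0,D,\dots,K-D\}$, define

$$M=\mathrm{diag}(M_k,\dots,M_{k+d}),\qquad Q=(CX_{k+D}C^*)^{-1/2}\,C\,\big[X_{k+D}^{1/2}\ \cdots\ X_{k+d+D}^{1/2}\big].$$

Summing (10) over the steps $k,\dots,k+d$ gives

$$\frac{\det(CX_kC^*)}{\det(CX_{k+D}C^*)}=\det\big(I+Q(M^{-1}-I)Q^*\big).$$

Since $X_j$ is nonincreasing in $j$, we have $QQ^*\le DI$. Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $M$. The $i$-th largest eigenvalue of $I+Q(M^{-1}-I)Q^*$ is then at most

$$1+D(\sigma_i^{-1}-1)\le D/\sigma_i.$$

The numbers $\sigma_1,\dots,\sigma_l$ consist of the $l_j$ smallest eigenvalues of each block $M_j$, where $\sum_jl_j=l$. By Lemma 2,

$$\prod_{i\le l}\sigma_i\ge\prod_j(p_1\cdots p_{l_j})\ge\prod_{i\le l}p_{\lceil i/D\rceil}.$$

The last inequality holds because the $p_i$ are nondecreasing and each index occurs at most $D$ times in the middle product. Multiplying over the $K/D$ values of $k$ and using (20),

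$$V^l\ge\prod_{i\le l}|\lambda_i|^{2K}\big(p_{\lceil i/D\rceil}/D\big)^{K/D}.$$

By (19), $\rho_d\ge D^{-1/D}\hat\rho_d$.

*Upper bound.* Put

$$a_i=2\ln|\lambda_i|-\ln\hat\rho_d,\qquad c_i=-\frac1D\ln p_{\lceil i/D\rceil}.$$

By (15) and Lemma 1, there are convex weights $b_\pi$ with $a_j\le\sum_\pi b_\pi c_{\pi(j)}$ for all $j$.

By Theorem 1, it suffices to bound $V_K$ for the layered channel. The vector $\xi_k=A^{K-k}x_k$ satisfies $\xi_K=x_K$ and

$$\xi_{k+1}=\xi_k+G_k\Lambda(N_k)w_k,\qquad G_k=A^{K-1-k}BW_k.$$

Since $A$ and $B$ are invertible, $G_k$ can be chosen freely. Use coordinates given by the left singular vectors of $A^K$. Summed over the standard basis vectors $x_0$, the square of coordinate $j$ of $\xi_0$ is $s_j(A^K)^2$, where $s_j$ denotes the $j$-th largest singular value.

Divide time into frames of $D$ steps. For $1\le i\le n$, let *position* $i$ mean layer $\lceil i/D\rceil$ in step $(i-1)\bmod D$ of a frame. Give each permutation $\pi$ a phase of $\lfloor b_\pi K/D\rfloor$ frames. Leave the last frame of each phase idle, as well as all remaining steps.

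In every active frame of phase $\pi$, position $\pi(j)$ serves coordinate $j$. This means that the corresponding column of $G_k$ is the $j$-th coordinate vector, and the corresponding entry of $w_k$ is minus coordinate $j$ of $\xi_k$. Unused columns are zero. Successive services of a coordinate are at least $D$ steps apart, so its current value is known to the decision-maker.

Each service leaves the coordinate unchanged with probability $e^{-Dc_{\pi(j)}}$, independently of earlier steps, and otherwise sets it to zero. Therefore

$$V_K\le\sum_js_j(A^K)^2\exp\Big(-K\sum_\pi b_\pi c_{\pi(j)}+O(1)\Big)\le\sum_js_j(A^K)^2e^{-Ka_j+O(1)}.$$

Yamamoto's theorem [16] states that $s_j(A^K)^{1/K}\to|\lambda_j|$. With (19), this gives $\rho_d\le\hat\rho_d$. For $d=0$ the two bounds coincide, and (16) follows from Theorem 1. $\blacksquare$

## Appendix D: Proof of Corollary 1

We may assume $\mathcal H(A)>0$. Let $C$ be the quotient carrying all eigenvalues outside the unit circle, so that $|\det A_C|=e^{\mathcal H(A)}$. Since $p_j=1$ for $j>m$, Theorem 2 shows that stabilizability requires $2\mathcal H(A)<-\sum_{j\le m}\ln p_j$.

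Conversely, take $B=I$ and $A=\beta\,\mathrm{diag}(p_1^{-1/2},\dots,p_m^{-1/2})$ with $0<\beta<1$. This plant satisfies (16), and it approaches the bound as $\beta\uparrow1$.

Put $\bar N=m(1-p)$. For integers $0\le i\le\bar N$, Hoeffding's inequality gives $p_{i+1}\le\exp(-2(\bar N-i)^2/m)$. Hence

$$-\sum_{j\le m}\ln p_j\ge\frac2m\int_0^{\bar N}(\bar N-t)^2\,dt=\tfrac23(1-p)^3m^2.$$

It remains to treat the two restricted classes. Under replication, $Z_k$ is a fixed column multiplied by $1\{N_k\ge1\}$, so $\det M_k\ge p^m$.

If $R_k$ does not depend on $H_k$, then $P_{k+1}^{1/2}Z_k=GH_k$ for a deterministic matrix $G$. By (11),

$$M_k^{-1}=I+\frac{1-p}{p}\sum_i\frac{g_ig_i'}{|g_i|^2},$$

where $g_i$ ranges over the nonzero columns of $G$. Let $\Gamma$ be the Gram matrix of the normalized columns. It has size at most $m$ and unit diagonal. Hadamard's inequality gives $\det M_k^{-1}=\det(I+\frac{1-p}{p}\Gamma)\le p^{-m}$.

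In both cases (21) is at most $\det M_k^{-1}\le p^{-m}$, by interlacing and $M_k\le I$. Then (20) gives $V^l\ge(e^{2\mathcal H(A)}p^m)^K$. Stabilization forces $V\to0$ as $K\to\infty$, and so $2\mathcal H(A)<m\ln(1/p)$. $\blacksquare$
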